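\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{alg}{Algorithm}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\newcommand{\mypar}[1]{{\bf #1.}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\Adj}{\mathrm{A}}
\newcommand{\Um}{\mathrm{U}}
\newcommand{\Vm}{\mathrm{V}}
\newcommand{\Uk}{\Um_{(\kappa)}}
\newcommand{\Vk}{\Vm_{(\kappa)}}
\newcommand{\xk}{\widehat{\x}_{(\kappa)}}
\DeclareMathOperator{\ABL}{ABL}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Signal Recovery on Graphs:\\ A Short Proof of the Sampling Error Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the bounds of Chen, Varma, Singh and Kova\v{c}evi\'c on the error of recovering an approximately bandlimited graph signal from random and from experimentally designed samples. We prove both bounds, for directed and undirected graphs and with no loss in the constants, by one three-step estimate. The proof treats each measurement as a single random vector in the frequency domain, as in Maurey's empirical method, and uses only the mean and the length of that vector. Under the designed sampling scores, this length is a fixed multiple of the magnitude of the measurement, so no covariance has to be computed. We deduce the optimality of the scores and the convergence rates, and evaluate the bounds on a ring graph and a star graph.
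\end{abstract}

\section{Introduction}
Signal processing on graphs extends Fourier analysis to data indexed by the nodes of a network~\cite{Shuman,SM}. One of its basic questions is how well a smooth signal can be recovered from noisy values at a few nodes, and how much is gained by choosing those nodes with care. In~\cite{CVSK15}, Chen, Varma, Singh and Kova\v{c}evi\'c addressed this question for approximately bandlimited signals. Their main results, Theorems~2 and~3 of that paper, bound the mean square error under random and experimentally designed sampling, and are stated there without proof. In~\cite{CVSK16}, the same authors treated undirected graphs through an exact formula for the trace of the covariance of the estimator. In~\cite{CVSKreg}, they carried out the corresponding computation for linear regression, one coordinate at a time and separately for sampling and for noise.

In this paper, we prove both theorems of~\cite{CVSK15} in full without that computation. The estimator is an average of independent vectors, so its variance is controlled by the length of one of them, and the designed scores are exactly the probabilities that cancel the node-dependent factor in this length. The averaging principle is classical~\cite{Pisier,Barron}, and we prove it where it is used. Our contribution is the shorter route to the bounds. The complete proof consists of Lemma~\ref{lem:mean} and Theorem~\ref{thm:main}, and relies on no cited result. We then derive the convergence rates and compare the argument with earlier ones.

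\section{Discrete Signal Processing on Graphs}
We first fix the notation, following~\cite{CVSK15}. A directed or undirected graph on the nodes $0,\ldots,N-1$ is described by a weighted adjacency matrix with Jordan decomposition $\Adj=\Vm\Lambda\Um$. Here $\Um=\Vm^{-1}\in\R^{N\times N}$, the eigenvalues are listed in decreasing order, and the rows of $\Um$ have unit norm. A graph signal $\x\in\R^N$ has \emph{graph Fourier transform} $\widehat{\x}=\Um\x$, so that $\x=\Vm\widehat{\x}$. We do not require $\Vm$ to be orthogonal, and let $\alpha_2$ be a constant with
\begin{equation}
\label{eq:riesz}
\|\Vm\mathbf{a}\|_2^2\ \le\ \alpha_2\|\mathbf{a}\|_2^2\quad\text{for all }\mathbf{a}\in\R^N.
\end{equation}
For an undirected graph, $\Vm$ is taken orthogonal, and \eqref{eq:riesz} is an equality with $\alpha_2=1$.

Given a bandwidth $\kappa\in\{1,\ldots,N\}$, we write $\Vk$ for the first $\kappa$ columns of $\Vm$, $\Uk$ for the first $\kappa$ rows of $\Um$, and $\xk=\Uk\x$. The $i$th column of $\Uk$ is $\uu_i\in\R^\kappa$, and
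\begin{equation*}
\|\Uk\|_F^2=\sum_i\|\uu_i\|_2^2,\qquad
\|\Uk\|_{2,1}=\sum_i\|\uu_i\|_2 .
\end{equation*}

\section{Problem Formulation}
We next recall the signal class and the measurement model of~\cite{CVSK15}.

\subsection{Graph Signal Model}
Smoothness is expressed by a weighted bound on the high frequencies. The low frequencies are unconstrained.

\begin{defn}
Let $K\in\{0,\ldots,N-1\}$, $\beta\ge1$ and $\mu\ge0$. The \emph{approximately bandlimited} class $\ABL_{\Adj}(K,\beta,\mu)$ consists of all $\x\in\R^N$ with
\begin{equation}
\label{eq:abl}
\sum_{k=K}^{N-1}(1+k^{2\beta})\,\widehat{x}_k^2\ \le\ \mu\|\x\|_2^2 .
\end{equation}
\end{defn}

\subsection{Sampling \& Recovery}
We draw $m$ nodes $i_1,\ldots,i_m$ independently from a probability distribution $w$, and observe
\begin{equation*}
y_t=x_{i_t}+\epsilon_t,\qquad t=1,\ldots,m.
\end{equation*}
The noise terms are independent and identically distributed, are independent of the nodes, and have mean zero and variance $\sigma^2$. (In~\cite{CVSK15} they are Gaussian, and $m$ is written $|\mathcal{M}|$.) We call $w$ \emph{admissible} when $w_i>0$ for every $i$ with $\uu_i\ne0$. The two admissible choices of interest are
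\begin{itemize}
\item \emph{random sampling}, $w_i=1/N$; and
\item \emph{experimentally designed sampling}, which uses the sampling scores $w_i=\|\uu_i\|_2/\|\Uk\|_{2,1}$.
\end{itemize}

\section{Recovery Strategy}
We now state the estimator, prove the error bounds, and draw their consequences.

\subsection{Recovery Strategy for Both Sampling Strategies}
\begin{alg}
\label{alg:rec}
Given samples drawn from an admissible $w$, form
\begin{equation*}
\z_t=\frac{y_t}{w_{i_t}}\,\uu_{i_t},\qquad
\bar{\z}=\frac1m\sum_{t=1}^m\z_t,
\end{equation*}
and return $\x^*=\Vk\bar{\z}$.
\end{alg}

For the two choices of $w$ above, these are Algorithms~1 and~2 of~\cite{CVSK15} in vector form. Each $\z_t$ is by itself an unbiased estimate of the low frequencies.

\begin{lem}
\label{lem:mean}
For every $\x$, we have $\E\z_t=\xk$, and hence $\E\x^*=\Vk\Uk\x$.
\end{lem}
\begin{proof}
Since $\E[y_t\mid i_t]=x_{i_t}$ and $w$ is admissible,
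\begin{equation*}
\E\z_t=\sum_{i:\,w_i>0}w_i\,\frac{x_i}{w_i}\,\uu_i=\sum_i x_i\uu_i=\Uk\x.\qedhere
\end{equation*}
\end{proof}

\subsection{Error Bounds}
Besides its mean, we need only the length of one sample,
\begin{equation}
\label{eq:length}
\|\z_1\|_2=\rho\,|y_1|,\qquad\text{where }\ \rho=\|\uu_{i_1}\|_2/w_{i_1}.
\end{equation}

\begin{thm}
\label{thm:main}
Let $\x\in\ABL_{\Adj}(K,\beta,\mu)$ and $\kappa\ge K$. The output of Algorithm~\ref{alg:rec} satisfies
\begin{equation}
\label{eq:main}
\E\|\x^*-\x\|_2^2\le
\frac{\alpha_2\mu\|\x\|_2^2}{1+\kappa^{2\beta}}
+\frac{\alpha_2(\max_j x_j^2+\sigma^2)}{m}\,\E\rho^2,
\end{equation}
where
\begin{equation*}
\E\rho^2=
\begin{cases}
N\|\Uk\|_F^2 & \text{for random sampling},\\[2pt]
\|\Uk\|_{2,1}^2 & \text{for designed sampling}.
\end{cases}
\end{equation*}
\end{thm}

\begin{proof}
The graph Fourier transform of $\x^*$ is $\bar{\z}$ followed by zeros. Hence
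\begin{align*}
\frac{\E\|\x^*-\x\|_2^2}{\alpha_2}
&\stackrel{(a)}{\le}\sum_{k\ge\kappa}\widehat{x}_k^2+\E\|\bar{\z}-\xk\|_2^2\\
&\stackrel{(b)}{=}\sum_{k\ge\kappa}\widehat{x}_k^2+\frac{\E\|\z_1\|_2^2-\|\xk\|_2^2}{m}\\
&\stackrel{(c)}{\le}\frac{\mu\|\x\|_2^2}{1+\kappa^{2\beta}}+\frac{\max_j x_j^2+\sigma^2}{m}\,\E\rho^2 .
\end{align*}
Step $(a)$ is \eqref{eq:riesz}. For $(b)$, the vector $\bar{\z}-\xk$ is the average of the $m$ independent vectors $\dd_t=\z_t-\xk$. They have mean zero by Lemma~\ref{lem:mean}, so $\E\langle\dd_s,\dd_t\rangle$ is $0$ for $s\ne t$ and $\E\|\z_1\|_2^2-\|\xk\|_2^2$ for $s=t$. In $(c)$, the first term follows from \eqref{eq:abl} and $\kappa\ge K$, and the second from \eqref{eq:length} and $\E[y_1^2\mid i_1]=x_{i_1}^2+\sigma^2$.

For designed sampling, $\rho$ is the constant $\|\Uk\|_{2,1}$. For random sampling, $\E\rho^2=\frac1N\sum_i(N\|\uu_i\|_2)^2=N\|\Uk\|_F^2$.
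\end{proof}

Replacing $1+\kappa^{2\beta}$ by the smaller $\kappa^{2\beta}$ in \eqref{eq:main} gives exactly Theorems~2 and~3 of~\cite{CVSK15}, and Lemma~\ref{lem:mean} gives its Lemmas~1 and~2. The variable $\rho$ also shows what is lost by sampling in any other way.

\begin{cor}
\label{cor:opt}
For every admissible $w$,
\begin{equation*}
\E\rho^2=\|\Uk\|_{2,1}^2+\Var\rho .
\end{equation*}
Thus the designed scores are the unique minimizer of $\E\rho^2$.
\end{cor}
\begin{proof}
The mean $\E\rho=\sum_i\|\uu_i\|_2$ does not depend on $w$. The variance vanishes exactly when $w_i$ is proportional to $\|\uu_i\|_2$.
\end{proof}

\subsection{Convergence Rates}
For completeness, we deduce the rates of~\cite{CVSK15}, with explicit constants. The faster rate concerns graphs whose scores are concentrated on a few nodes.

\begin{defn}
A graph is \emph{type-2} with parameters $K_0\in\{1,\ldots,N\}$ and $\alpha>0$ if, for every $\kappa\ge K_0$, the set $T$ of the $\kappa$ nodes with the largest $\|\uu_i\|_2$ satisfies
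\begin{equation*}
\sum_{i\notin T}\|\uu_i\|_2\ \le\ \alpha\sum_{i\in T}\|\uu_i\|_2 .
\end{equation*}
\end{defn}

\begin{cor}
\label{cor:rates}
Let $\x\in\ABL_{\Adj}(K,\beta,\mu)$ with $\max_j|x_j|\le B$, let $m\ge2$, and let
\begin{equation}
\label{eq:gamma}
1\le\gamma\le\max\Big\{1,\ \frac{(2\beta+2)\log N}{\log N+\log m}\Big\}.
\end{equation}
Put $r=m^{1/(2\beta+2-\gamma)}$ and $\kappa=\min\{\lceil r\rceil,N\}$, and suppose that $\kappa\ge K$. Then
\begin{equation*}
\E\|\x^*-\x\|_2^2\le\alpha_2\big(\mu B^2+c(B^2+\sigma^2)\big)\,N\,m^{-\frac{2\beta}{2\beta+2-\gamma}}
\end{equation*}
in each of the following cases:
\begin{itemize}
\item on any graph, for either sampling strategy, with $\gamma=1$ and $c=2$;
\item on a type-2 graph with $\kappa\ge K_0$, for designed sampling, with any $\gamma$ in \eqref{eq:gamma} and $c=4(1+\alpha)^2$.
\end{itemize}
\end{cor}

\begin{proof}
The sum $\sum_{k\ge\kappa}\widehat{x}_k^2$ in the proof of Theorem~\ref{thm:main} is empty if $\kappa=N$. Otherwise $\kappa\ge r$, and the sum is at most $\mu NB^2r^{-2\beta}$. Since $m=r^{2\beta+2-\gamma}$, it remains to show that $\E\rho^2\le cNr^{2-\gamma}$. Note that $\kappa\le2r$ and $\|\Uk\|_F^2=\kappa$.

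If $\gamma=1$, Theorem~\ref{thm:main} and Corollary~\ref{cor:opt} give $\E\rho^2\le N\kappa\le2Nr$ for both strategies, which suffices in both cases. If $\gamma>1$, then \eqref{eq:gamma} says that $r^\gamma\le N$. On a type-2 graph, the Cauchy--Schwarz inequality on $T$ gives
\begin{equation*}
\|\Uk\|_{2,1}\le(1+\alpha)\sqrt{\kappa}\,\|\Uk\|_F=(1+\alpha)\kappa,
\end{equation*}
so $\E\rho^2\le cr^2\le cNr^{2-\gamma}$.
\end{proof}

These are the rates in Corollaries~1 and~2 of~\cite{CVSK15}. The additional lower limit on $\gamma$ stated there amounts to $r\ge\max\{K,K_0\}$, which implies our conditions on $\kappa$. The first rate does not need the type-1 hypothesis $|\Um_{i,j}|=O(N^{-1/2})$ of~\cite{CVSK15}.

\subsection{Relation to the Earlier Proofs}
The analysis in~\cite[Sec.~V]{CVSK16} assumes that $\Vm$ is orthogonal. It expresses the estimator through sampling and rescaling matrices, establishes a bias lemma and a covariance lemma, combines them into an exact error formula, and finds the best scores by constrained minimization. The proofs of the two lemmas and the formula are in a supporting document that we have not examined. Our comparison of individual steps is therefore with the appendix of~\cite{CVSKreg}, where the same authors derive the corresponding formula for the same estimator in regression.

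That derivation fixes a coordinate and splits its error into a sampling part and a noise part. It expands the square of each part as a double sum over samples, evaluates these as sums over nodes, and then adds up the coordinates. A bound such as \eqref{eq:main} follows after substituting the scores into the result.

We keep the division into bias and variance, which is already indicated in~\cite{CVSK15}, and remove three things.
\begin{itemize}
\item There are no coordinates or traces, because step $(b)$ handles the whole vector.
\item There is no split between sampling and noise, because the two enter together through $y_1^2$.
\item For designed sampling, there is no sum over nodes in the variance, because $\rho$ is constant before any expectation is taken.
\end{itemize}
Directed graphs need no extra work, since $\Vm$ is removed in step $(a)$.

The exact formula is not lost. For orthogonal $\Vm$, step $(a)$ is an equality, so line $(b)$ is the exact error. Writing $\E\|\z_1\|_2^2=\sum_{i:\,w_i>0}(x_i^2+\sigma^2)\|\uu_i\|_2^2/w_i$ turns it into the formula of~\cite[Thm.~4]{CVSK16}.

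\subsection{Relation to Monte Carlo Approximation}
The ideas we use are known in other settings. Sampling the terms of a vector sum in proportion to their lengths, and bounding the error of the average as in $(b)$, is Maurey's empirical method~\cite{Pisier}; see also~\cite[Lemma~1]{Barron}. Without noise, $\bar{\z}$ is the randomized matrix product of Drineas, Kannan and Mahoney~\cite{DKM} applied to $\Uk\x$, which they analyze entry by entry. Corollary~\ref{cor:opt} is an instance of the classical optimality principle for importance sampling~\cite{KM}, whose noisy vector-valued form is treated componentwise in~\cite{Llorente}. Balancing a truncated tail against a variance, as in Corollary~\ref{cor:rates}, is standard for projection estimators~\cite{Tsybakov}.

\section{Examples}
In this section, we evaluate $\E\rho^2$ on two families of graphs that were simulated in~\cite{CVSK15}. This quantity cannot be replaced by a smaller one in \eqref{eq:main}: on every undirected graph, equality holds at $\x=0$, where the error is $\sigma^2\E\rho^2/m$.

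\mypar{Ring Graph}
Take the cycle on $N$ nodes and an odd $\kappa$. The rows of $\Uk$ are a constant vector and $(\kappa-1)/2$ cosine--sine pairs, so $\|\uu_i\|_2^2=\kappa/N$ at every node. The two sampling strategies coincide, and $\E\rho^2=N\kappa$.

\mypar{Star Graph}
The leading eigenvector equals $1/\sqrt2$ at the center and $1/\sqrt{2(N-1)}$ at each leaf, so its $\ell_1$ norm is $s=(1+\sqrt{N-1})/\sqrt2$. The next eigenvalue, zero, is repeated, and the scores depend on the basis chosen for it. For $N>2\kappa$, choose the next $\kappa-1$ eigenvectors to take the values $\pm1/\sqrt2$ on disjoint pairs of leaves. Then
\begin{equation*}
s\ \le\ \|\Uk\|_{2,1}\ \le\ s+\sqrt2\,(\kappa-1).
\end{equation*}
For fixed $\kappa$ and $N\to\infty$, designed sampling therefore has $\E\rho^2\sim N/2$, while random sampling has $\E\rho^2=N\kappa$.

\section{Conclusions}
We gave one short proof of the recovery bounds of Chen, Varma, Singh and Kova\v{c}evi\'c for random and experimentally designed sampling, valid on directed and undirected graphs. The proof uses only the mean and the length of a single reweighted sample. The sampling strategy enters through one scalar random variable, and the designed scores minimize the bound because they make that variable constant.

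\end{document}
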